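# Two-edge connectivity with random disjunctive constraints: Feasibility threshold and optimal cost

Claude

*Autonomous unpublished manuscript*

**Keywords:** Network survivability; Disjunctive constraints; Random conflict graph; Phase transition; Integrality gap

**Abstract.** We study the two-edge-connected subgraph problem on the complete graph with $n$ nodes when the set $C$ of conflicting edge pairs is uniformly random. All results are asymptotic in $n$. With high probability the problem becomes infeasible after $\frac14n^3(\ln n-1)+\frac{\mathrm e}{6\sqrt2}n^{5/2}+O(n^2\ln^2n)$ conflicts, which is $\Theta(n^{5/2})$ conflicts after the last Hamiltonian cycle is lost. The last nonempty polytope is then a cube, whose dimension is asymptotically Poisson with mean $\mathrm e^2/2$. For uniform random points in the unit square, the optimum is asymptotic to $\sqrt{2n/(\pi\mathrm e)}\,\exp(2|C|/n^3)$, provided that $|C|/n^3$ and $\ln n-4|C|/n^3$ tend to infinity. In this range the relaxation given by the cut, clique, odd cycle and disjunctive $F$-partition inequalities has value $\Theta(\sqrt n)$.

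## 1. Introduction

Let $G=(V,E)$ be a graph with edge costs and let $C$ be a set of pairs of edges, called *conflicts*. The *Disjunctive Two-Edge-Connected subgraph Problem* (DTECP) asks for a cheapest two-edge-connected spanning subgraph containing no pair of $C$. Almudahka, Diarrassouba, Mahjoub, and Taktak (2023) introduced the problem and studied its polytope. Their experiments include complete TSPLIB graphs with random conflicts.

To ensure feasibility, they assume that $G\setminus D$ is two-edge-connected, where $D$ is the set of edges involved in a conflict. In a complete graph this assumption has already failed after $n^2\ln n$ random conflicts, since the expected number of edges outside $D$ at a given node then tends to zero. We ask what happens afterwards. How many random conflicts can a complete network absorb, what do they cost, and which networks survive longest?

### 1.1. Contributions

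We let conflicts arrive in random order on the complete graph with $n\to\infty$ nodes, and put $\kappa=\mathrm e/(3\sqrt2)\approx0.64$. The following hold with high probability.

1. The DTECP becomes infeasible after $\frac14n^3(\ln n-1)+\frac\kappa2n^{5/2}+O(n^2\ln^2n)$ conflicts. For Hamiltonian cycles the term in $n^{5/2}$ is absent. In continuous time we also find the limit law of both thresholds (Theorem 8).
2. Just before infeasibility there is a unique minimal solution. It has $n+(\kappa+o(1))\sqrt n$ edges, and the polytope is a cube. The dimension of this cube converges in law to a Poisson variable of mean $\mathrm e^2/2$ (Theorem 9).
3. Suppose that the nodes are uniform random points of the unit square, the costs are Euclidean, $|C|/n^3\to\infty$ and $\ln n-4|C|/n^3\to\infty$. Then the optimum is
$$(1+o(1))\sqrt{\frac{2n}{\pi\mathrm e}}\;\exp\Big(\frac{2|C|}{n^3}\Big)$$
(Theorem 10). The relaxation containing all the inequalities of Almudahka et al. has integrality gap $\Theta(\exp(2|C|/n^3))$ (Corollary 14).

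### 1.2. Related works

The closest existence results concern arbitrary conflicts. Albert, Frieze, and Reed (1995) find a conflict-free Hamiltonian cycle in the complete graph when each edge has at most $\mu n$ conflicts, for a small constant $\mu$. Aigner-Horev, Hefetz, and Person (2026) extend this to Dirac subgraphs of pseudorandom graphs. These theorems allow $O(n^3)$ conflicts. Our results concern random conflicts beyond this range, for which we know of no earlier threshold or cost formula.

Feasibility under conflicts is the decision version of a quadratic bottleneck problem (Punnen & Zhang, 2011). For random quadratic bottleneck assignment, Burkard and Fincke (1982) show that the best and worst solutions have asymptotically the same value. When single edges arrive at random, Hamiltonicity and two-edge connectivity appear at the same step with high probability (Bollobás, 1984). Theorem 8 shows that random conflicts separate the two properties.

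Without conflicts, the shortest tour through random points has length asymptotic to a constant times $\sqrt n$ (Beardwood, Halton, & Hammersley, 1959), and no closed form for the constant is known. Frieze and Pegden (2019) study this length when edges are deleted independently. The exponential rate in our Lemma 12 is that of the annealed high-temperature computation of Vannimenus and Mézard (1984).

We use the enumeration of sparse two-connected and two-edge-connected graphs by Kemkes, Sato, and Wormald (2013). Combining a weak second moment bound with concentration is an idea of Frieze (1990). Weighted second moments were used by Achlioptas and Peres (2004). Deducing near-independence of monotone variables from their covariance follows Newman (1980).

### 1.3. Organization of the paper

Section 2 presents the model and the tools. Section 3 treats the threshold and the last polytope, and Section 4 the Euclidean costs. Section 5 contains concluding remarks.

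### 1.4. Notations

Throughout, $G=(V,E)$ is the complete graph on $n$ nodes and $N=\binom n2$. Spanning subgraphs are identified with their edge sets. An edge set is *stable* if it contains no conflict. A *solution* is a stable two-edge-connected spanning subgraph, and DTECP$(G)$ is the convex hull of the incidence vectors of the solutions.

A *tour* is a Hamiltonian cycle. A *branch node* is a node of degree at least 3. The *rank* of an edge set is the size of its largest forest. We write *whp* for "with probability tending to 1". The letter $K$ denotes an absolute constant that may change from line to line, and $n$ is always large.

## 2. Random model and preliminary results

### 2.1. The conflict process

Each pair of edges carries an independent Poisson process of rate 1 and becomes a conflict at its first arrival. Conflicts therefore appear in uniformly random order. A set of $m$ edges is stable at time $t$ with probability $\exp(-t\binom m2)$.

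We put $\lambda=nt$. The number of conflicts at time $t$ is binomial with parameters $\binom N2$ and $1-\mathrm e^{-t}$. Hence, for $\lambda=O(\ln n)$, whp
$$|C|=\lambda n^3/8+O(n^2\ln^2n).\tag{1}$$

### 2.2. Tools

Besides Harris' inequality and the bounded differences inequality, we need three published results. Let $g_k$ be the number of two-edge-connected spanning subgraphs of $G$ with $n+k$ edges. Note that $\kappa^2=\mathrm e^2/18$.

**Theorem 1** (Kemkes et al., 2013). *If $k\to\infty$ and $k=O(\sqrt n)$, then*
$$g_k\sim\frac{\sqrt3}{\mathrm e\sqrt{2\pi n}}\Big(\frac n{\mathrm e}\Big)^n\Big(\frac{\kappa^2n^3}{k^2}\Big)^k\exp\Big(\frac{3k^2}{2n}\Big).$$

The formula is their Corollary 3, stated there for two-connected graphs. Their final section counts two-edge-connected graphs, and the two counts agree asymptotically in this range.

**Theorem 2** (Barbour, Holst, & Janson, 1992, Chapter 2). *Let $X$ be a sum of indicators with means $p_i$, all decreasing functions of the same independent variables. The total variation distance between $X$ and a Poisson variable of the same mean is at most $\operatorname{Var}X-\mathbb EX+2\sum p_i^2$.*

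**Theorem 3** (McDiarmid, 2002). *Let $J\ge0$ be a function of independent uniform permutations, with median $m$. Suppose that a transposition in one permutation changes $J$ by at most 4. Suppose also that, whenever $J=s$, some set of at most $2s$ values of the permutations forces $J\ge s$. Then $\mathbb P(|J-m|\ge u)\le4\exp(-u^2/(K(m+u)))$ for all $u>0$.*

### 2.3. Overlap of two graphs

**Lemma 4.** *Partition $V$ into cells of size at least $b$, and let $\phi$ be a uniform permutation preserving each cell. If $H$ and $H'$ have maximum degree at most 5, then for $i\ge1$*
$$\mathbb P\big(\operatorname{rank}(H\cap\phi H')\ge i\big)\le\Big(\frac{300\,n}{b\,i}\Big)^i.$$

**Proof.** Fix a forest $S\subseteq H$ with $i$ edges and root its components. It covers at most $2i$ nodes. In a cell-preserving embedding of $S$ into $H'$, each root goes to some node of its cell. Each of the other $i$ nodes then has at most 5 possible images.

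Since $y(y-1)\cdots(y-r+1)\ge(y/\mathrm e)^r$, the map $\phi^{-1}$ extends a given embedding with probability at most $\prod_v\mathrm e/|\mathrm{cell}(v)|$, the product being over the covered nodes. Thus $\mathbb P(S\subseteq\phi H')\le(5\mathrm e^2/b)^i$. There are at most $(5\mathrm en/(2i))^i$ choices of $S$. □

## 3. Feasibility threshold and last polytope

Define $t(x)$ by $\binom n2t(x)=a_n+x$, where
$$a_n=n\ln n-n+2\kappa\sqrt n-\Big(\kappa^2+\frac14\Big)\ln n+\frac12\ln\frac{3\kappa}2-1-\frac{21}2\kappa^2.$$
The estimates of this section are uniform for $x$ in a bounded interval. We have
$$n\,t(x)=2\ln n-2+4\kappa/\sqrt n+O(\ln n/n).\tag{2}$$

### 3.1. Minimal solutions

Let $k_0=\kappa\sqrt n$ and $I=\{k:|k-k_0|\le n^{0.3}\}$. Let $\mathcal M$ be the family of two-edge-connected spanning subgraphs that have $n+k$ edges with $k\in I$, maximum degree at most 5, and no two adjacent branch nodes. Every edge of such a graph has an end of degree 2, so the graph is minimally two-edge-connected.

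We also need a rough bound on $g_k$. At most $(2m-1)!!/\prod d_v!$ graphs have $m$ edges and degrees $(d_v)$. Hence, with $m=n+k$,
$$g_k\le(2m-1)!!\,(\mathrm e^z-1-z)^nz^{-2m}\quad\text{for all }z>0.\tag{3}$$
For $1\le k\le n$ take $z=6k/n$. Using $(2m-1)!!\le K(2m/\mathrm e)^m$ and $\mathrm e^z-1-z=\frac{z^2}2\exp(z/3+O(z^2))$, the right-hand side of (3) is at most
$$K(n/\mathrm e)^n(\kappa^2n^3/k^2)^k\exp(Kk^2/n).\tag{4}$$

**Lemma 5.** *Let $k\in I$ and let $H$ be uniform among the graphs counted by $g_k$. Then $\mathbb P(H\in\mathcal M)\to\exp(-9\kappa^2)$. The probability that $H$ is minimal and not in $\mathcal M$ tends to 0.*

**Proof.** Requiring a node of degree at least 6 multiplies the bound (3) by $O(nz^4)=O(1/n)$. By Theorem 1, (4) is $O(\sqrt n\,g_k)$. So whp $H$ has maximum degree at most 5.

Let $U$ be the set of edges joining two branch nodes, and fix $j\ge1$. Call an ordered $j$-tuple of distinct edges *removable* if its deletion preserves two-edge connectivity. Its edges then lie in $U$. By double counting and Theorem 1, the expected number of removable $j$-tuples is
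$$(1+o(1))N^jg_{k-j}/g_k=(1+o(1))(9k^2/n)^j\to(9\kappa^2)^j.\tag{5}$$

For an upper bound, condition on the multigraph obtained by suppressing the nodes of degree 2. It has $\nu\le2k$ nodes and $q\le3k$ edges, which we number and orient arbitrarily. The graph $H$ is recovered by distributing the other $n-\nu$ nodes into $q$ ordered lists. The only restrictions are that a loop receives at least two nodes and that at most one list in each parallel class is empty. Each $H$ arises equally often, and each admissible vector $(\ell_1,\dots,\ell_q)$ of list lengths arises $(n-\nu)!$ times. This vector is therefore uniform.

Let $\mathcal A_j$ be the set of admissible vectors with $\ell_1=\dots=\ell_j=0$. Given a vector in $\mathcal A_j$, choose $i>j$ and $1\le y\le\ell_i-2$, and move $y$ units from $\ell_i$ to $\ell_j$. There are at least $n-\nu-2q\ge n-8k$ choices. The result lies in $\mathcal A_{j-1}$ and is obtained in at most $q$ ways. Hence $|\mathcal A_j|/|\mathcal A_0|\le(3k/(n-8k))^j$, and the $j$th factorial moment of $|U|$ is at most $(9k^2/(n-8k))^j$.

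Together with (5), this shows that $|U|$ converges to a Poisson variable of mean $9\kappa^2$. The case $j=1$ also shows that whp every edge of $U$ is removable. Both assertions follow. □

**Lemma 6.** *At time $t(x)$, the expected number of stable members of $\mathcal M$ tends to $\mathrm e^{-x}$, and whp all minimal solutions belong to $\mathcal M$.*

**Proof.** Write $t=t(x)$ and $\binom{n+k}2=\binom n2+nk+\binom k2$. For $k\in I$, (2) gives
$$\mathrm e^{-tnk}\sim(\mathrm e/n)^{2k}\mathrm e^{-4\kappa^2},\qquad \mathrm e^{-t\binom k2}\sim(\mathrm e/n)^{\kappa^2}.$$
Substituting in Theorem 1, we obtain
$$g_k\,\mathrm e^{-t\binom{n+k}2}\sim\frac{\exp(9\kappa^2-x)}{\sqrt{\pi k_0}}\;\mathrm e^{\psi(k)},\qquad\psi(k)=2k\ln\frac{\mathrm ek_0}k-2k_0.$$
On $I$ we have $\psi(k)=-(k-k_0)^2/k_0+o(1)$. The sum over $I$ thus tends to $\exp(9\kappa^2-x)$. Lemma 5 now gives the first assertion, and the second for $k\in I$.

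A minimal solution has fewer than $2n$ edges, as an ear decomposition shows. For $1\le k\le n$, the factor $\mathrm e^{-t\binom k2}$ absorbs $\exp(Kk^2/n)$ in (4), up to a constant. Since $nt\ge2\ln n-2$, we get
$$g_k\,\mathrm e^{-t\binom{n+k}2}\le n^K\mathrm e^{\psi(k)}.$$
This also holds for $k=0$, with $\psi(0)=-2k_0$. By concavity, $\psi\le-n^{0.1}$ outside $I$, so these terms sum to $o(1)$. □

### 3.2. Pairs of solutions

We treat two cases together:

- $\mathcal F=\mathcal M$ and $t=t(x)$;
- $\mathcal F$ is the family of tours and $\binom n2t=\ln\frac{(n-1)!}2+x$.

Let $A_H$ be the event that $H$ is stable, and let $X$ be the number of stable members of $\mathcal F$. In both cases $\mathbb EX\to\mathrm e^{-x}$ and $nt=2\ln n-2+o(1)$. If $|H\cap H'|=j$, then
$$\mathbb P(A_{H'}\mid A_H)=\mathbb P(A_{H'})\,\mathrm e^{t\binom j2}.\tag{6}$$

**Lemma 7.** *Uniformly in $H\in\mathcal F$,*
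$$\sum_{H'\in\mathcal F\setminus\{H\}:\ |H\cap H'|>\ln^2n}|H'\setminus H|\;\mathbb P(A_{H'}\mid A_H)=o(1).$$

**Proof.** Let $|H|=n+k$ and $j=|H\cap H'|$. We split the sum at $j=(1-\delta)n$, for a small constant $\delta$ chosen below.

*Case $j\le(1-\delta)n$.* Let $i$ be the rank of $H\cap H'$. Then $j\le5i$ and $j-i\le k+1$. As $t\le2\ln n/n$ and $t(k+1)\to0$,
$$\mathrm e^{t\binom j2}\le\exp\big(ti^2/2+3t(k+1)i\big)\le(2n^{i/n})^i.$$
The family $\mathcal F$ is invariant under permutations of $V$. By Lemma 4 with a single cell, the conditional probabilities of the graphs $H'$ with a given $i$ sum to at most $(600\,n^{i/n}/i)^i\,\mathbb EX$.

The base is log-convex in $i$ and is below $1/2$ at $i=\frac15\ln^2n$ and at $i=(1-\delta)n$. It is therefore below $1/2$ in between. Since $|H'\setminus H|\le2n$, this case contributes $o(1)$.

*Case $j>(1-\delta)n$.* Put $S=H\setminus H'$, $R=H'\setminus H$ and $s=|S|$. By minimality $s\ge1$. Moreover $s\le2\delta n$ and $|R|\le s+2n^{0.3}$. From $j\ge n-s$ and $j+|R|\ge n$ we get
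$$\mathbb P(A_{H'}\mid A_H)=\mathrm e^{-t|R|(j+(|R|-1)/2)}\le y^{|R|},\qquad y=\mathrm e^{-t(n-(s+1)/2)}.$$
By convexity, $n^{s/n}\le2s$ for $1\le s\le n$. Hence $y\le Ks/n^2$.

Fix $S$. A *stub* is a pair $(v,e)$, where $e\in S$ and $v$ is an end of $e$ of degree 2 in $H$. The number $h$ of stubs satisfies $s\le h\le2s$. As $H'$ has minimum degree 2, the stubs at each node can be assigned to distinct edges of $R$ at that node.

Thus $R$ is described by a pairing of some stubs, another end for each unpaired stub, and a set of further edges. Therefore
$$\sum_Ry^{|R|}\le(1+y)^N\sum_l\binom h{2l}(hy)^l(ny)^{h-2l}\le\mathrm e^{Ks}\big(ny+\sqrt{hy}\big)^h\le(Ks/n)^h.$$
At most $6k$ edges of $H$ give one stub, and the others give two. Summing over all $S$ of size $s$ yields at most
$$\frac1{s!}\Big(2n\Big(\frac{Ks}n\Big)^2+6k\frac{Ks}n\Big)^s\le\Big(\frac{K'(s+\sqrt n)}n\Big)^s,$$
where $K'$ does not depend on $\delta$. Choose $\delta\le1/(8K')$. The base is then $O(n^{-1/2})$ for $s\le\sqrt n$ and at most $1/2$ for all $s\le2\delta n$. Multiplying by $s+2n^{0.3}$ and summing over $s\ge1$ gives $O(n^{-0.2})$. □

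### 3.3. The threshold

Let $T$ be the first time at which there is no solution, and $T_{\rm tour}$ the first time at which there is no stable tour.

**Theorem 8.** *For every real $x$, both*
$$\mathbb P\Big(\tbinom n2T-a_n\le x\Big)\quad\text{and}\quad\mathbb P\Big(\tbinom n2T_{\rm tour}-\ln\tfrac{(n-1)!}2\le x\Big)$$
*tend to $\exp(-\mathrm e^{-x})$. Whp the numbers of conflicts at times $T$ and $T_{\rm tour}$ are, respectively,*
$$\tfrac14n^3(\ln n-1)+\tfrac\kappa2n^{5/2}+O(n^2\ln^2n)\quad\text{and}\quad\tfrac14n^3(\ln n-1)+O(n^2\ln^2n).$$

**Proof.** For $j\le\ln^2n$ the last factor in (6) is $1+o(1)$. Distinct members of $\mathcal F$ satisfy $|H'\setminus H|\ge1$, so Lemma 7 gives $\mathbb E[X(X-1)]\le(\mathbb EX)^2+o(1)$. By Theorem 2, $\mathbb P(X=0)\to\exp(-\mathrm e^{-x})$. With Lemma 6 this proves both limits.

In particular, whp each threshold lies between the times corresponding to $x=-\ln n$ and $x=\ln n$. Applying (1) at these times gives the numbers of conflicts. □

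### 3.4. The last polytope

**Theorem 9.** *Whp, immediately before time $T$ there is exactly one minimal solution $H$. It has $n+\kappa\sqrt n+O(n^{0.3})$ edges, and for some $\Phi\subseteq E\setminus H$,*
$$\mathrm{DTECP}(G)=\{x\in[0,1]^E:\ x_e=1\text{ for }e\in H,\ x_e=0\text{ for }e\notin H\cup\Phi\}.$$
*The dimension $|\Phi|$ converges in law to a Poisson variable of mean $\mathrm e^2/2$.*

**Proof.** Fix $x>0$. For $H\in\mathcal M$, let $\tau_H$ be the time of the first conflict inside $H$. Let $\mathcal E$ be the event that a single $H\in\mathcal M$ maximizes $\tau_H$ and that $t(-x)<\tau_H\le t(x)$.

Suppose that $H$ and $H'$ are stable at time $t(-x)$ and share $j$ edges. Then $\tau_H=\tau_{H'}$ with probability at most $\binom j2/\binom n2$. By (6) and Lemma 7, the expected number of such ties is $o(1)$. Theorem 8 and Lemma 6 then show that $\lim\mathbb P(\mathcal E)$ tends to 1 as $x\to\infty$. On $\mathcal E$, except with probability $o(1)$, the maximizer is the only minimal solution just before $T$.

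Now fix $H\in\mathcal M$ and $t\in[t(-x),t(x)]$, and condition on $A_H$. Let $\Phi$ be the set of edges outside $H$ having no conflict with $H$. Put $Z=|\Phi|$ and $X'=X-1$. The variable $Z$ is binomial with mean $(N-|H|)\mathrm e^{-t|H|}\to\mathrm e^2/2$. The expected number of conflicts inside $\Phi$ is $O(t)$.

The events $\{f\in\Phi\}$ and $A_{H'}$ are independent unless $f\in H'\setminus H$. In that case, given $A_{H'}$, the first event has probability $\mathrm e^{-t(|H|-j)}$, which is $O(n^{-2})$ when $j\le\ln^2n$. Using Lemma 7 for larger $j$, we obtain $\operatorname{Cov}(Z,X')=o(1)$. On the other hand,
$$\operatorname{Cov}(Z,X')=\sum_{i,l\ge1}\operatorname{Cov}(\mathbf 1_{Z\ge i},\mathbf 1_{X'\ge l}),$$
and every term is nonnegative by Harris' inequality. So every term is $o(1)$. Writing $\pi_i$ for the Poisson probabilities of mean $\mathrm e^2/2$, we get, uniformly in $H$ and $t$,
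$$\mathbb P(Z=i,\ X'=0,\ \Phi\text{ stable}\mid A_H)=\pi_i\,\mathbb P(X'=0\mid A_H)+o(1).\tag{7}$$

Given $\tau_H=t$, the conflicts present just before $t$ have exactly the conditional law used in (7). Integrate (7) over $(t(-x),t(x)]$ against the law of $\tau_H$, and sum over $H$. The total mass is $O(1)$ by Lemma 6.

Hence, with probability $\pi_i\mathbb P(\mathcal E)+o(1)$, the event $\mathcal E$ holds and the set $\Phi$ of the maximizer is stable and has $i$ elements. When the maximizer $H$ is the only minimal solution, the solutions are then exactly the sets $H\cup\Phi'$ with $\Phi'\subseteq\Phi$. Letting $x\to\infty$ ends the proof. □

## 4. Optimal cost of Euclidean instances

In this section the nodes are independent uniform points of $[0,1]^2$, independent of the conflicts. The cost $c_e$ is the length of $e$. Let OPT be the optimal value at time $t$, and put
$$d=\mathrm e^{\lambda/2},\qquad L=\sqrt{\frac{2nd}{\pi\mathrm e}}.$$
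We assume throughout that
$$d\to\infty\quad\text{and}\quad d=o(n).\tag{8}$$

**Theorem 10.** *Under (8), $\mathrm{OPT}/L\to1$ in probability.*

OPT is nondecreasing in $t$, and changing $\lambda$ by $n^{-1/2}$ changes $L$ by a factor $1+o(1)$. By (1), the theorem therefore also holds for a prescribed number of random conflicts, with $\lambda=8|C|/n^3$. This is the form stated in Section 1.1.

Let $\theta=\sqrt{n/d}/\lambda$, so that $\theta L=o(n)$. Let $W=\sum_{e\in E}\exp(-\theta c_e)$. Since $\int_{\mathbb R^2}\mathrm e^{-\theta|z|}dz=2\pi/\theta^2$, we have $\mathbb EW\le\pi nd\lambda^2$. So whp $W\le nd\lambda^3$. In that case, uniformly in $s$,
$$\#\{S\subseteq E:|S|=s,\ c(S)\le2L\}\le\mathrm e^{2\theta L}W^s/s!\le\mathrm e^{o(n)}(nd\lambda^3)^s/s!.\tag{9}$$

### 4.1. Lower bound

**Lemma 11.** *For fixed $\varepsilon\in(0,1)$, whp $\mathrm{OPT}>(1-\varepsilon)L$.*

**Proof.** Take $s=\lceil(1+\lambda^{-1/2})n\rceil+1$. Given points satisfying (9), the expected number of stable $s$-sets of cost at most $L$ is at most
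$$\mathrm e^{o(n)}\big(\mathrm e\lambda^3\mathrm e^{-\sqrt\lambda/2}\big)^s=o(1).$$
So whp every solution of cost at most $L$ has $n+o(n)$ edges. A spanning tree of such a solution has $o(n)$ leaves, because each leaf meets an edge outside the tree.

There are at most $\binom nl\binom{n-3}{l-2}$ degree sequences of trees with $l$ leaves, and at most $(n-2)!$ trees for each. Thus at most $n!\,\mathrm e^{o(n)}$ trees are to be considered. Each is stable with probability $d^{-n}\mathrm e^{o(n)}$.

Let $\ell=(1-\varepsilon)L$. Apply Markov's inequality to $\exp(-2n\,c(\text{tree})/\ell)$ and integrate one leaf at a time. This shows that a given tree has cost at most $\ell$ with probability at most $\mathrm e^{2n}(\pi\ell^2/(2n^2))^{n-1}$. The product of these three quantities is $(\ell/L)^{2n}\mathrm e^{o(n)}=o(1)$. □

### 4.2. Counting short tours

**Lemma 12.** *Suppose that $\ell/\sqrt n\to\infty$ and $\ell/n\to0$, and fix $\varepsilon\in(0,1)$. Whp at least $\big((1-\varepsilon)\pi\mathrm e\,\ell^2/(2n)\big)^n$ tours have cost at most $(1+\varepsilon)\ell$.*

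**Proof.** For $\rho>0$, let $Z_1,Z_2,\dots$ be independent vectors in the plane with density $\mathrm e^{-|z|/\rho}/(2\pi\rho^2)$. They have mean length $2\rho$ and differential entropy $\ln(2\pi\mathrm e^2\rho^2)$. Let $Y_1$ be uniform in the square. Obtain $Y_{i+1}$ by folding $Y_i+Z_i$ back into the square along the integer grid lines. The transition density is symmetric, continuous and positive, so this chain is stationary and ergodic.

The vector $Z_1$ is determined by $Y_1$, $Y_2$ and the unit tile containing $Y_1+Z_1$. Hence the entropy $h$ of $Y_2$ given $Y_1$ is at least that of $Z_1$ minus the entropy of the tile. The latter tends to 0 with $\rho$. Fix $\rho$ so small that
$$q:=(1-\varepsilon/2)\,2\pi\mathrm e^2\rho^2<\min(1,\mathrm e^h).$$

Fix $\eta\le\varepsilon\rho/7$ with $1/\eta$ an integer. Call an $m$-tuple of points *balanced* if each square of the grid of mesh $\eta$ contains at least $(1-\eta)\eta^2m$ of them. Two balanced $m$-tuples can be matched with total displacement at most $3\eta m$.

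Let $\mathcal A$ be the set of balanced $m$-tuples whose path length is at most $(2\rho+\eta)m$. By the ergodic theorem, for large $m$ the following holds with probability at least $1/2$: the tuple $(Y_1,\dots,Y_m)$ lies in $\mathcal A$, and its joint density there is at most $q^{-m}/2$. So $\mathcal A$ has volume at least $q^m$.

By averaging, some tuple has at least $m!\,q^m$ orderings in $\mathcal A$. Using the matching, *every* balanced $m$-tuple then has at least $m!\,q^m$ orderings of path length at most $(2\rho+7\eta)m$.

Cut the unit square into $r^2$ equal boxes, where $r=\lceil2\rho n/\ell\rceil$. Both $r$ and $n/r^2$ tend to infinity. By the law of large numbers, whp all but $o(n)$ nodes lie in boxes to which the previous paragraph applies after rescaling. Use its orderings in these boxes and arbitrary orderings in the others. Concatenate the paths in snake order and close the tour. The cost is at most
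$$(2\rho+7\eta)n/r+o(n/r)+O(r)\le(1+\varepsilon)\ell.$$
If the boxes contain $m_1,m_2,\dots$ nodes, the number of tours obtained is at least
$$\frac{q^n\prod m_i!}{2n}\ge\frac1{2n}\Big(\frac{qn}{\mathrm er^2}\Big)^n=\Big(\Big(1-\frac\varepsilon2-o(1)\Big)\frac{\pi\mathrm e\,\ell^2}{2n}\Big)^n.\qquad\square$$

### 4.3. Almost stable tours

For the construction of Section 4.4, we also allow single edges to be forbidden.

**Proposition 13.** *Assume (8) and fix $\varepsilon\in(0,1)$. Let each edge be* blocked *with probability $1-\mathrm e^{-\sigma}$, independently of everything else.*

1. *If $\sigma=0$ and $d\ge n^{0.4}$, then whp there is a stable tour of cost at most $(1+\varepsilon)L$.*
2. *If $\sigma=O(\lambda d^{-0.1})$ and $d\le n^{1/2}$, then whp some tour of cost at most $(1+\varepsilon)L$ becomes stable and free of blocked edges after $O(nd^{-0.59})$ edges are deleted.*

**Proof.** *Step 1: a symmetric family of tours.* Let $b=\lceil d^{0.99}\rceil$ and $r=\lceil\sqrt{n/b}\rceil$. List the nodes along the snake order of an $r\times r$ grid, and cut the list into cells of sizes in $[b,2b)$. A cell extending over $g$ consecutive boxes has diameter at most $2g/r$, and the numbers $g$ sum to at most $r^2+n/b$. Hence
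$$\sum_{v\in V}\operatorname{diam}(\mathrm{cell}(v))=O(\sqrt{nb})=o(L).\tag{10}$$

A *class* $\alpha$ is the set of edges between two given cells, or inside one cell. Let $c_\alpha$ be its largest cost. The *type* of a tour is the vector $(n_\alpha)$ of its numbers of edges in the classes. By (10), $\sum n_\alpha c_\alpha$ exceeds the cost of the tour by $o(L)$.

Each class has at least $\binom b2$ edges. So, when $W\le nd\lambda^3$, the number of types with $\sum n_\alpha c_\alpha\le2L$ is at most
$$\mathrm e^{n/\lambda+2\theta L}\prod_\alpha\big(1-\mathrm e^{-1/\lambda-\theta c_\alpha}\big)^{-1}\le\exp\Big(o(n)+\lambda W\big/\tbinom b2\Big)=\mathrm e^{o(n)}.$$
By Lemma 12, there is a constant $\gamma>0$ such that whp at least $d^n\mathrm e^{2\gamma n}$ tours have cost at most $(1+\varepsilon/2)L$. Consequently, for some type, the family $\mathcal H$ of all tours of this type satisfies
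$$|\mathcal H|\ge d^n\mathrm e^{\gamma n},\qquad c(H)\le(1+\varepsilon)L\quad\text{for all }H\in\mathcal H.\tag{11}$$
From now on we fix points satisfying (9) and (11).

Let $w_e$ be the fraction of the tours of $\mathcal H$ containing $e$. By symmetry $w_e=n_\alpha/|\alpha|$ for $e\in\alpha$. Since tours have degree 2, $w_e\le2/(b-1)\le w:=3/b$. For every $H\in\mathcal H$,
$$\sum_{e\in H}w_e=\sum_{e\in E}w_e^2=:a\le3n/b.$$

*Step 2: a weighted count.* An *obstacle* $\omega$ is a single edge or a pair of edges. Put $\mu_\omega=\sigma$ in the first case and $\mu_\omega=t$ in the second. Let $\xi_\omega$ be independent Poisson variables of means $\mu_\omega$, the obstacle being present when $\xi_\omega>0$. Put $u_\omega=\prod_{e\in\omega}w_e$ and
$$Y_H=\mathbf 1\{\xi_\omega=0\text{ for all }\omega\subseteq H\}\prod_\omega(1+u_\omega)^{\xi_\omega},\qquad Y=\sum_{H\in\mathcal H}Y_H.$$
The weight is chosen to cancel the correlation caused by the typical overlap of two tours.

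Write $\langle f\rangle_S=\sum_{\omega\subseteq S}\mu_\omega f_\omega$. The Poisson generating function gives
$$\mathbb EY_H=\exp\big(\langle u\rangle_E-\langle1+u\rangle_H\big),$$
$$\frac{\mathbb E[Y_HY_{H'}]}{\mathbb EY_H\,\mathbb EY_{H'}}\le\exp\big(\langle1+2u\rangle_{H\cap H'}-\langle u\rangle_H-\langle u\rangle_{H'}+\langle u^2\rangle_E\big).$$
Here $\langle u\rangle_H=\sigma a+\frac t2(a^2-\sum_{e\in H}w_e^2)$ depends only on the type, and hence so does $\mathbb EY_H$. Also $\sum_{e\in H}w_e^2\le wa$ and $\langle u^2\rangle_E\le\sigma a+ta^2/2$.

Let $J=|H\cap H'|$ for independent uniform $H,H'\in\mathcal H$. It follows that $\mathbb E[Y^2]/(\mathbb EY)^2\le\mathbb E\,\mathrm e^{R(J)}$, where
$$R(j)=t\tbinom j2-ta^2/2+\sigma(j-a)+\big(2\sigma wj+tw^2j^2+twa\big).\tag{12}$$

*Step 3: the three ranges of overlap.* Let $M=2400\,n/b$, which tends to infinity. We may replace $H'$ by $\phi H'$, where $\phi$ is a uniform permutation preserving the cells.

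Consider first $J\le M$. For fixed $H$ and $H'$, the variable $|H\cap\phi H'|$ has mean $a$ and satisfies the hypotheses of Theorem 3. Its median is at most $2a\le M$, so by that theorem it differs from $a$ by $O(\sqrt M)$. Thus
$$\mathbb P(J-a\ge y)\le K\exp(-y^2/(KM))\quad\text{for }0\le y\le M.$$
Put $\zeta=tM+\sigma$. For $j\le M$, the terms of (12) outside the last bracket sum to at most $\zeta\max(j-a,0)$. Integrating the tail bound gives
$$\ln\mathbb E\big[\mathrm e^{R(J)};J\le M\big]\le K\Big(\zeta\sqrt M+\zeta^2M+\frac{\sigma n}{b^2}+\frac{\lambda n}{b^4}+\frac\lambda{b^2}\Big).\tag{13}$$

Next let $M<j\le n/2$. Here $\mathrm e^{R(j)}\le(2d^{j/n})^j$, and the common edges form a forest. By Lemma 4, the value $j$ contributes at most $(600\,nd^{j/n}/(bj))^j$. The base is log-convex in $j$ and at most $1/2$ at both ends of the range. The total contribution is $O(2^{-M})=o(1)$.

Finally let $j=n-s>n/2$. Then
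$$R(j)\le t\tbinom j2+o(n)\le(n-1.4s)\ln d+o(n).$$
Given $H$, there are at most $\binom ns$ choices for $H\setminus H'$, and (9) bounds the choices for $H'\setminus H$. By (11), this range contributes at most
$$\mathrm e^{-\gamma n+o(n)}\sum_{s\ge0}\frac{(n^2\lambda^3d^{-0.4})^s}{(s!)^2}\le\exp\big(-\gamma n+o(n)+2n\lambda^{3/2}d^{-0.2}\big)=o(1).$$

*Step 4: conclusion.* Recall that $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb E[Y^2]$. In case 1 we have $\zeta^2M=O(\lambda^2n/b^3)=o(1)$, and the right-hand side of (13) is $o(1)$. Hence $Y>0$ whp.

In case 2 we have $\zeta^2M=O(\lambda^2nd^{-1.19})$. The right-hand side of (13) is $o(A)$, where $A=nd^{-1.18}\to\infty$. Hence $\mathbb P(Y>0)\ge\mathrm e^{-A}$.

Let $Q$ be the least number of edges whose deletion from some $H\in\mathcal H$ leaves no present obstacle. Group the variables $\xi_\omega$ by the largest node that $\omega$ touches. Changing one group changes $Q$ by at most 2, since we can delete the two tour edges at that node. By the bounded differences inequality, each tail of $Q-\mathbb EQ$ at distance $y$ has probability at most $\exp(-y^2/(2n))$. As $\mathbb P(Q=0)\ge\mathrm e^{-A}$, we get $\mathbb EQ\le\sqrt{2nA}$. So whp $Q\le2\sqrt{2nA}=O(nd^{-0.59})$. □

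### 4.4. Restoring two-edge connectivity

**Proof of Theorem 10.** By Lemma 11 and Proposition 13(1), it remains to prove the upper bound for $d<n^{0.4}$. Number the nodes independently of their positions. Let $\beta=\lceil nd^{-0.1}\rceil$ and $B=\{1,\dots,\beta\}$. We build a cheap backbone on $B$, cover $V\setminus B$ by paths, and add these paths as ears.

To *attach* a node $v$ to a set $S$, reveal which edges from $v$ to $S$ have no conflict with the edges chosen so far, and choose the shortest of them. If there is none, record a failure and choose any edge from $v$ to $S$.

In every use below, the pairs revealed have not been examined before, and the position of $v$ is independent of the positions of $S$. Suppose that each candidate edge is available with probability at least $q$. A disc of radius $y\le\sqrt2$ centred in the square covers an area at least $y^2/2$ of it. Hence the failure probability is at most $(1-q)^{|S|}$, and the expected length is at most
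$$\int_0^{\sqrt2}(1-qy^2/2)^{|S|}\,dy\le2/\sqrt{q|S|}.\tag{14}$$

*The backbone.* Start with the triangle on $\{1,2,3\}$. For $i=4,\dots,\beta$, attach $i$ to the earlier odd nodes and then to the earlier even nodes. This gives a two-edge-connected graph with $2\beta-3$ edges. Here $1-q\le2t\beta=o(1)$. The probability of a failure or of a conflict in the triangle is at most
$$3t+2\sum_{i\ge4}(2t\beta)^{\lfloor(i-1)/2\rfloor}=o(1).$$
By (14), the expected cost is $O(\sqrt\beta)=o(L)$.

*The paths.* Declare an edge within $V\setminus B$ blocked if it is in conflict with the backbone. Whatever the backbone, this happens independently with parameter $\sigma=t(2\beta-3)$. Thus the points, conflicts and blocked edges within $V\setminus B$ are jointly independent of the positions of $B$.

Replacing $n$ by $n-\beta$ changes $\lambda$ by $o(1)$, so Proposition 13(2) applies to $V\setminus B$. Whp it gives $O(nd^{-0.59})$ disjoint paths, possibly single nodes, that cover $V\setminus B$. If no edge was deleted, we delete one. The paths have total cost at most $(1+\varepsilon)L$ and create no conflict. We select them using only the data within $V\setminus B$ listed above.

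*The ears.* For each path, attach one end to the odd nodes of $B$ and the other end to the even nodes. The resulting graph is spanning and two-edge-connected. At most $n(1+O(d^{-0.1}))$ edges are ever chosen, so we may take $q=d^{-2}/2$.

As $\beta/d^2\ge n^{0.16}$, whp no failure occurs. By (14), the expected added cost is
$$O\big(nd^{-0.59}\cdot d/\sqrt\beta\big)=O(\sqrt n\,d^{0.46})=o(L).$$
Markov's inequality now gives $\mathrm{OPT}\le(1+2\varepsilon)L$ whp. □

### 4.5. The linear relaxation

Consider the relaxation given by $0\le x\le1$ and the following inequalities of Almudahka et al. (2023):

- the cut inequalities $x(\delta(S))\ge2$ for $\emptyset\ne S\subsetneq V$;
- the clique and odd cycle inequalities of the conflict graph;
- the disjunctive $F$-partition inequalities
$$x\big(\delta(V_0,\dots,V_p)\setminus(F\cup K_1\cup\dots\cup K_q)\big)\ge p-\lfloor(|F|+q)/2\rfloor.\tag{15}$$

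In (15), $V_0,\dots,V_p$ is a partition of $V$ with $p\ge1$, and $F,K_1,\dots,K_q$ are disjoint subsets of $\delta(V_0)$. Each $K_i$ is a clique of the conflict graph, and $|F|+q$ is odd. Let LP be the optimal value of this relaxation.

**Corollary 14.** *Under (8), whp $\mathrm{LP}=\Theta(\sqrt n)$ and $\mathrm{OPT}/\mathrm{LP}=\Theta(\mathrm e^{\lambda/4})$.*

**Proof.** The cut inequalities at single nodes bound LP below by the sum of the nearest-neighbour distances, which is $\Omega(\sqrt n)$ whp.

For the upper bound, take a shortest tour, ignoring conflicts. Its cost is $O(\sqrt n)$. Put $x_e=1/3$ if the ends of $e$ are at most five steps apart on this tour, and $x_e=0$ otherwise. By the triangle inequality, $x$ has cost $O(\sqrt n)$. Its support is 10-edge-connected, so every cut has value at least 3.

The expected number of conflict cliques of size 4 in the support is $O(n^4t^6)=o(1)$. Hence whp all clique inequalities hold. The odd cycle inequalities hold because $l/3\le(l-1)/2$ for $l\ge3$. Finally, twice the left-hand side of (15) is at least
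$$\sum_{i=1}^px(\delta(V_i))-x(F)-\sum_{i=1}^qx(K_i)\ge3p-|F|-q\ge2p+1-|F|-q,$$
which is twice its right-hand side. The ratio follows from Theorem 10. □

## 5. Concluding remarks

We have determined when random conflicts make the DTECP infeasible on a complete graph, and described the polytope just before this happens. For uniform Euclidean instances satisfying (8), we have found the asymptotic optimal cost.

The threshold and the cost are both governed by $\lambda\approx8|C|/n^3$. The random instances in Table 1 of Almudahka et al. (2023) have $\lambda<0.004$, far below the range studied here. Test instances in which $\lambda$ grows would exhibit the gap of Corollary 14.

Our cost formula does not cover bounded $\lambda$ or the final range $\lambda=2\ln n-O(1)$. The second moment arguments also give no efficient algorithm. It would be interesting to know how close to the optimum and to the threshold one can get in polynomial time, and whether some efficiently separable inequalities reduce the order of the gap.
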